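\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Trading Capacity for Competitive Ratio\\ in Deterministic Online Mechanisms for Cloud Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cloud computing model of Liu, Ma, Qin, Tang and Zheng. Jobs with deadlines, lengths in $[1,\kappa]$ and demands at most $N$ compete for $C$ instances, and an interrupted job must restart. For $C\ge hN$, their greedy mechanism has competitive ratio $\Theta(\kappa)$ for every $h\ge2$. We assume that $C,N,\kappa$ are known and, as they do, that release times and deadlines are public. We give a deterministic dominant-strategy incentive compatible mechanism with ratio $O(\kappa^{1/(h-1)}/\log\kappa)$ for each fixed $h\ge2$, and $O(\log\kappa)$ for $h\ge\ln\kappa$. When $C=hN$ and $N$ is large, both bounds are optimal up to constant factors among all deterministic online algorithms. For intermediate $h$, our upper and lower bounds differ by a factor $O(\sqrt{\log\kappa})$. For unit demands, we determine the optimal deterministic ratio up to an absolute constant for all $C$ and $\kappa$. A second mechanism also tolerates reports of later release times and earlier deadlines. Its ratio is $O(\kappa^{1/(h-1)})$ for fixed $h$, and $O(\log\kappa)$ for $h\ge\ln\kappa$.
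\end{abstract}

\section{Introduction}

A cloud provider rents a limited stock of virtual machines, called \emph{instances}, to customers who arrive over time. Many jobs are worth nothing unless they run to the end without a break. The provider must decide whether to protect such a job or abandon it for a newcomer. It knows neither the future demand nor the customers' true values.

\subsection{Existing Guarantees}

Liu et al.~\cite{liu} formulated this task as an online mechanism design problem. Let $\kappa$ bound the ratio of job lengths, and suppose the capacity is at least $h\ge2$ times the largest demand. Their main theorem gives a greedy mechanism $\Gamma_G$ the competitive ratio
\[
\frac{h}{h-1}\cdot\frac{\chi}{1-\chi^{-1/\kappa}}+1,
\]
where $\chi>1$ is a parameter. The best $\chi$ yields about $\frac{h}{h-1}e\kappa$. Chen et al.~\cite{chen} later obtained $O(\kappa/\log\kappa)$ for jobs that need one machine each.

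These guarantees stay almost linear in $\kappa$ however large the cloud is. We show that capacity lowers the \emph{exponent} of $\kappa$, and we determine that exponent.

\subsection{Online Mechanism Design for Cloud Computing}

The provider has $C$ identical instances, and the input is a finite set of jobs. Job $i$ has type $(r_i,d_i,n_i,l_i,v_i)$ and becomes known at time $r_i$. Its \emph{window} is $[r_i,d_i)$, its demand is $n_i\in\{1,\dots,N\}$, its length is $l_i\in[1,\kappa]$, and its value is $v_i>0$. It is \emph{completed} if it holds $n_i$ instances for $l_i$ consecutive time units inside its window. An interrupted job may restart from the beginning. Jobs longer than their windows are discarded. The mechanism knows $C$, $N\le C$ and $\kappa$, and we take $\kappa\ge3$.

The \emph{welfare} $W$ is the total value of the completed jobs, and $\OPT$ is the largest welfare of an offline schedule. A mechanism is \emph{$c$-competitive} if $\OPT\le cW$ on every input.

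Each job belongs to an agent with quasi-linear utility. She may report any value and may overstate her demand or length. Overstating pads the job, as in~\cite{porter}, so she receives her value only if the reported job is completed. Understating demand or length gives her no value. With \emph{public windows}, the setting of~\cite{liu}, she cannot change $r_i$ or $d_i$. With \emph{private windows}, she may also report a later release time or an earlier deadline. A mechanism is \emph{dominant-strategy incentive compatible} (DSIC) if truthful reporting always maximizes her utility.

One report \emph{dominates} another if its value is no smaller, its demand and length are no larger, and its window contains the other window. With public windows, the two windows must be equal. An allocation rule is \emph{monotone} if a completed job remains completed when its report is replaced by a dominating one. We charge a completed job its \emph{critical value}, the infimum of the values with which it would have been completed. This is determined by its deadline. Other jobs pay nothing. The following lemma is standard~\cite{haji,porter}.

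\begin{lemma}\label{lem:mono}
A monotone allocation rule with critical-value payments is DSIC and gives truthful agents nonnegative utility.
\end{lemma}
\begin{proof}
Let $p$ be the critical value for the true window, demand and length. Truthful reporting gives utility $\max\{0,v_i-p\}$. By monotonicity, a smaller window, larger demand or larger length has critical value at least $p$. So no misreport gives more.
\end{proof}

\subsection{Our Results}

For an integer $m\ge1$, put
\[
\Phi(m,\kappa)=\frac{\bar m^{2}\,\kappa^{1/\bar m}}{\ln\kappa},
\qquad\text{where }\bar m=\min\{m,\lceil\ln\kappa\rceil\}.
\]
Hidden constants are absolute unless a parameter is said to be fixed.

\begin{theorem}\label{thm:main}
There is a deterministic mechanism $\Gamma_B$, DSIC for public windows, for which the following hold.
\begin{enumerate}
\item[(a)] If $C\ge hN$ for an integer $h\ge2$, its competitive ratio is
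\[
O\Big(\Phi(h-1,\kappa)\cdot\min\Big\{h,\,1+\frac{\ln\kappa}{h}\Big\}\Big).
\]
If $C=hN$ and $N$ is sufficiently large in terms of $h$ and $\kappa$, every deterministic online algorithm has ratio $\Omega(\Phi(h-1,\kappa))$.
\item[(b)] If $N=1$, its ratio is $O(\Phi(C,\kappa))$, and every deterministic online algorithm has ratio $\Omega(\Phi(C,\kappa))$.
\end{enumerate}
\end{theorem}

Thus the best deterministic guarantee under the hypothesis $C\ge hN$ of~\cite{liu} is
\[
\Theta\big(\kappa^{1/(h-1)}/\log\kappa\big)\ \text{ for fixed }h\ge2,
\qquad\Theta(\log\kappa)\ \text{ for }h\ge\ln\kappa.
\]
For other $h$, part (a) leaves a gap of $O(\sqrt{\log\kappa})$. We proceed as follows.

\begin{enumerate}
\item (Section~\ref{sec:lb}) We prove the lower bounds. They use no incentive constraint, and only jobs whose length equals that of their window.
\item (Section~\ref{sec:greedy}) We give a greedy mechanism $\Gamma_P$ that is DSIC even for private windows, a setting left to future work in~\cite{liu}. For $C\ge hN$ with $h\ge2$, it achieves ratio $O(h^2\kappa^{1/(h-1)})$, and $O(\log\kappa)$ if $h\ge\ln\kappa$. For $N=1$ it achieves $O(C\kappa^{1/C})$, and $O(\log\kappa)$ if $C\ge\ln\kappa$.
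\item (Section~\ref{sec:batch}) We construct $\Gamma_B$ and complete the proof of Theorem~\ref{thm:main}.
\end{enumerate}

\subsection{Related Work}

Porter~\cite{porter} and Hajiaghayi et al.~\cite{haji} developed incentive compatible online scheduling of a reusable resource. The latter paper includes a randomized $O(\log\kappa)$-competitive mechanism for unit demands. Azar et al.~\cite{azar} obtain constant ratios when jobs can be resumed and their deadlines have slack. We assume no slack.

The closest successor of~\cite{liu} is the paper of Chen et al.~\cite{chen}, which allows private windows. It gives an upper bound of $((1-\epsilon)^{-2}+o(1))\kappa/\ln\kappa$ with restarts, and a lower bound of $\kappa/\ln\kappa+1-o(1)$. Our mechanism $\Gamma_P$ shows that this barrier disappears as soon as there are two machines.

Without incentives, the single-machine ratio $\Theta(\kappa/\log\kappa)$ appears in Ting~\cite{ting} for broadcasts and in D\"urr, Je\.z and Thang~\cite{durr} for resumable jobs. Constant ratios are known for restricted values or equal lengths~\cite{woeg,borodin}. For randomized scheduling without slack, Canetti and Irani~\cite{ci} proved the bounds $O(\log\kappa)$ and $\Omega(\sqrt{\log\kappa/\log\log\kappa})$.

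Several of our ingredients come from earlier work. Dividing processors among geometric classes of jobs goes back at least to Koren and Shasha~\cite{ks}, who classify by value density. Greedy packing with spare capacity, and the use of tiny items against a full knapsack, are familiar from online removable knapsack~\cite{iz}. The exponential discount in $\Gamma_B$ adapts the priorities of~\cite{durr,chen}. Offering increasingly valuable short jobs during a long one is the single-machine adversary of~\cite{woeg,ting,durr}. Our contributions are an adversary that does this at all length scales at once, and allocation rules that stay monotone across scales and restarts.

\section{A Lower Bound}\label{sec:lb}

We begin with the limits that apply to every deterministic allocation rule.

\begin{theorem}\label{thm:lb}
Let $m\ge1$. Suppose that either $N=1$ and $C=m$, or $C=(m+1)N$ and $N$ is sufficiently large in terms of $m$ and $\kappa$. Then every deterministic online algorithm has competitive ratio $\Omega(\Phi(m,\kappa))$.
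\end{theorem}

The adversary repeatedly offers jobs of many lengths, finds a length that the algorithm neglects, and waits for exactly that long. We describe it and then bound the algorithm's welfare in three lemmas.

\paragraph{Rounds.}
Fix integers $\lambda\ge16$ and $0\le D\le m$ with $\lambda^D\le\kappa$. Put $L_j=\lambda^j$ and $\rho=\lambda/(4\ln\lambda)\ge1$. Time is divided into consecutive rounds, starting at time $0$. Round $R$ starts at an integer time $t_R$. It is given a \emph{level} $j_R\in\{0,\dots,D\}$ at time $t_R+\frac12$, and its duration is $|R|=L_{j_R}$.

Let $\tau_j(R)$ be the time from the end of the last earlier round of level at least $j$ to $t_R$. If there is no such round, let $\tau_j(R)=t_R$. Define
\begin{equation}\label{eq:u}
u_D(R)=1,\qquad
u_{j-1}(R)=u_j(R)\cdot\min\Big\{\frac12,\ \frac2\lambda\exp\Big(\frac{\tau_j(R)}{\rho L_{j-1}}\Big)\Big\}.
\end{equation}
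At time $t_R$, for each $j=0,\dots,D$, the adversary releases $m$ \emph{large jobs of level $j$}, each of type $(t_R,t_R+L_j,N,L_j,u_j(R))$.

Write $U_R=u_{j_R}(R)$ and $U=\sum_RU_R$. The adversary stops after the first round that makes $U\ge(m+1)\lambda$. Since $U_R\ge(2/\lambda)^D\ge1/\kappa$, there are at most $Q=\lceil\kappa(m+1)\lambda\rceil$ rounds. Running the $m$ new jobs of level $j_R$ in each round shows that
\begin{equation}\label{eq:opt}
\OPT\ge mU.
\end{equation}

\paragraph{Probes.}
An unfinished large job is \emph{held} if it has run continuously since its release. Otherwise it can no longer be completed. Let $y_j(R)$ be the number of level-$j$ jobs held at time $t_R+\frac12$. We arrange that
\begin{equation}\label{eq:held}
\sum_jy_j(R)\le m.
\end{equation}
This is automatic when $N=1$ and $C=m$.

When $C=(m+1)N$, consider the times $t=t_R+k/(4C)$ for $k=1,\dots,C$. If $m+1$ large jobs are held just before $t$, the adversary releases a \emph{probe} of type $(t,t+1,1,1,1/Q)$. To start a probe on time, the algorithm must give up a held job, which ends the probing for that round. So it earns at most $1$ from all probes together.

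If \eqref{eq:held} fails, then all $C$ probes of the round were released, and the adversary stops at once. In that case $\OPT\ge C/Q$ and $W\le Qm(m+1)+1$, which proves the theorem for large $N$. We therefore assume \eqref{eq:held} in every round.

\paragraph{Choosing the level.}
The adversary picks $j_R$ so that
\begin{equation}\label{eq:Y}
\sum_iy_i(R)\,2^{-|i-j_R|}\le Y,
\end{equation}
using the same one of the following two options in all rounds.

\begin{lemma}\label{lem:choice}
(i) One can always satisfy \eqref{eq:Y} with $Y=3m/(D+1)$. (ii) If $D=m$, one can satisfy it with $Y=4$ and $y_{j_R}(R)=0$.
\end{lemma}
\begin{proof}
Summed over all $D+1$ choices of $j_R$, the left side of \eqref{eq:Y} is at most $3m$. This gives (i).

For (ii), let $Z=\{j:y_j=0\}$ and $z_i=\max\{y_i-1,0\}$. There are $m+1$ levels, so \eqref{eq:held} gives $\sum_iz_i\le|Z|-1$. In particular, $Z$ is nonempty. Since $z_i=0$ on $Z$,
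\[
\sum_{j\in Z}\sum_iz_i2^{-|i-j|}\le2\sum_iz_i<2|Z|.
\]
Some $j\in Z$ therefore has inner sum below $2$. Using $y_i\le z_i+1$ for $i\ne j$ adds at most $2$.
\end{proof}

We need three consequences of \eqref{eq:u}. Each factor there lies in $[2/\lambda,1/2]$, so
\begin{align}
u_i(R)&\le2^{-(k-i)}u_k(R)&&(i\le k),\label{eq:down}\\
u_k(R)\,|R|/L_k&\le2^{-(k-j_R)}U_R&&(k\ge j_R).\label{eq:up}
\end{align}
Next, let $R\le R'$ and suppose that the rounds $R,\dots,R'-1$ have level at most $k$. Every $\tau_j$ with $j>k$ then grows by exactly $t_{R'}-t_R$. Since $\sum_{j>k}1/L_{j-1}\le2/L_k$,
\begin{equation}\label{eq:slow}
u_k(R)\le u_k(R')\le u_k(R)\exp\Big(\frac{2(t_{R'}-t_R)}{\rho L_k}\Big).
\end{equation}

\begin{lemma}\label{lem:W}
Let $A=\sum_R\sum_{i\le j_R}y_i(R)u_i(R)$. Then $W\le A+(8Y+1)U/\lambda$.
\end{lemma}
\begin{proof}
Probes, and large jobs finishing after the last round, contribute at most $1+m\le U/\lambda$. Consider any other completed job, with level $i$, release time $r$ and value $v$. Call the rounds that start in $[r,r+L_i)$ \emph{its rounds}. The job is counted in $y_i(R)$ for each of them.

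If one of its rounds has level at least $i$, let $R$ be the first. Then $v\le u_i(R)$ by \eqref{eq:slow}. All such jobs together contribute at most $A$.

Otherwise all its rounds have level below $i$. Those that start at or after $r+L_i/4$ have total duration at least $3L_i/4-L_{i-1}\ge L_i/2$. In each of them $\tau_i(R)\ge L_i/4=\rho L_{i-1}\ln\lambda$, so \eqref{eq:u} and \eqref{eq:slow} give $v\le u_i(R)=2u_{i-1}(R)$. Averaging over these rounds and applying \eqref{eq:up},
\[
v\le\frac4{L_i}\sum_R|R|\,u_{i-1}(R)\le\frac8\lambda\sum_R2^{-(i-j_R)}U_R.
\]
By \eqref{eq:Y}, all such jobs together contribute at most $8YU/\lambda$.
\end{proof}

\begin{lemma}\label{lem:A}
Under option (i), $A\le YU$. Under option (ii), $A\le920\,U/\rho$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:Y} and \eqref{eq:down}. Under option (ii), the term $i=j_R$ vanishes, and the same inequalities give
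\[
A\le8\sum_{R':\,j_{R'}\ge1}u_{j_{R'}-1}(R').
\]
Fix a round $R'$ of level $j\ge1$. If $\tau_j(R')\le\rho L_{j-1}$, then $u_{j-1}(R')\le(2e/\lambda)U_{R'}$.

Otherwise, take the shortest block of rounds immediately before $R'$ whose duration is at least $\rho L_{j-1}$. Its rounds have level below $j$, so its duration is at most $2\rho L_{j-1}$. By \eqref{eq:slow}, $u_{j-1}(R')\le e^4u_{j-1}(R)$ for each $R$ in the block. Averaging over the block and applying \eqref{eq:up},
\[
u_{j-1}(R')\le\frac{e^4}{\rho}\sum_R2^{-(j-1-j_R)}U_R.
\]
For each $j>j_R$, a round $R$ lies in the block of at most one round of level $j$. Summing over $R'$ gives $A\le8(2e/\lambda+2e^4/\rho)U\le920\,U/\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
If $\kappa\ge16^m$, take $D=m$, $\lambda=\lfloor\kappa^{1/m}\rfloor$ and option (ii). The lemmas give $W\le953\,U/\rho$. By \eqref{eq:opt}, the ratio is at least $m\rho/953=\Omega(m^2\kappa^{1/m}/\ln\kappa)$, and here $\bar m=m$.

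Otherwise, take $\lambda=16$, $D=\lfloor\log_{16}\kappa\rfloor<m$ and option (i). Then $W\le2YU$, so the ratio is at least $(D+1)/6=\Omega(\ln\kappa)$. In this case $\kappa^{1/\bar m}\le16$, so $\Phi(m,\kappa)=O(\ln\kappa)$.
\end{proof}

\section{A Greedy Mechanism with Pools}\label{sec:greedy}

Both of our mechanisms divide the capacity into $m$ \emph{pools}, where $1\le m\le C/N$ is an integer parameter. Each pool has the \emph{quota}
\[
q=1+\big\lfloor(C/m-N)/2\big\rfloor.
\]
Then $N+2q-2\le C/m<N+2q$, which implies
\begin{equation}\label{eq:q}
\frac Cq\le\frac{2mh}{h-m}\quad\text{if }C\ge hN\text{ and }m<h,
\qquad\frac Cq\le3m\quad\text{if }N=1.
\end{equation}

If each pool served only its own range of lengths, an agent could pad her job to reach a cheaper pool. So $\Gamma_P$ lets short jobs use the pools for longer jobs too.

In this section, put $\lambda=\kappa^{1/m}$ and $L_j=\lambda^j$. Job $i$ \emph{may use} pool $j\in\{1,\dots,m\}$ if $l_i\le L_j$. Its \emph{grade} is $g_i=\lfloor\log_2(v_i/n_i)\rfloor$. Order the jobs by decreasing grade, then by increasing release time, then by a fixed index. A pool is \emph{open for $i$} if the jobs in it that are ahead of $i$ have total demand less than $q$. A released, uncompleted job is \emph{feasible} at time $t$ if it was running just before $t$, or if $t+l_i\le d_i$.

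\paragraph{Algorithm 1: the allocation rule of $\Gamma_P$.}
At every release or completion, empty the pools and scan the feasible jobs in order. Treat each job as follows.
\begin{enumerate}
\item If it was running and its previous pool is open for it, put it there.
\item Otherwise, put it in the lowest-numbered pool that it may use and that is open for it.
\item If there is no such pool, do not run it.
\end{enumerate}

Pools are only an accounting device: a job that changes pools keeps its instances and is not interrupted. Each pool holds demand at most $q-1+N\le C/m$, so the capacity is respected.

\begin{theorem}\label{thm:P}
The mechanism $\Gamma_P$ is DSIC for private windows. Its competitive ratio is at most $1+16(\kappa^{1/m}+2)\,C/q$.
\end{theorem}

The proof rests on two lemmas. Let $O_i$ be the set of times at which some pool that $i$ may use is open for $i$.

\begin{lemma}\label{lem:open}
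Job $i$ is completed by time $t\le d_i$ if and only if $O_i\cap[r_i,t)$ contains an interval $[s,s+l_i)$. Moreover, the allocation rule is monotone.
\end{lemma}
\begin{proof}
A successful run is such an interval. Conversely, suppose that such an interval exists and $i$ is not completed by $s$. Then $i$ was feasible at the last scan at or before $s$. It was placed in that scan, and it is placed in every later scan until it finishes.

Now consider an initial segment of the order. A scan at a time when none of its jobs is released or completed leaves their placements unchanged, by induction along the order. Hence the placements of an initial segment do not depend on the remaining jobs.

Under a dominating report, the jobs ahead of $i$ form an initial segment of those previously ahead of it, and $i$ may still use all its previous pools. So $O_i$ can only grow. The window does not shrink and the length does not grow. The first claim now gives monotonicity.
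\end{proof}

Fix a pool $j$, and let $W_j$ be the value of the jobs that are in pool $j$ when they finish. The pool is \emph{full} when it holds demand at least $q$. Its last job in the order is then called \emph{marginal}. The pool fails to be open for $i$ exactly when it has a marginal job ahead of $i$.

Let $I_k=[kL_j,(k+1)L_j)$. Among the jobs that are marginal at some time in $I_k$, let $\pi_k$ be the first in the order, and put $z_k=2^{g_{\pi_k}}$. If there is no such job, $\pi_k$ is undefined and $z_k=0$.

\begin{lemma}\label{lem:z}
$\sum_kz_k\le8W_j/q$.
\end{lemma}
\begin{proof}
An index $k$ with $\pi_k$ defined is \emph{rising} if $\pi_{k+1}$ is defined and ahead of $\pi_k$. Otherwise it is a \emph{peak}.

Let $k$ be a peak, and consider the jobs in the pool at a time in $I_k$ when $\pi_k$ is marginal. The pool is open for them throughout $I_k\cup I_{k+1}$, so they stay in it and finish. Their total value is at least $qz_k$. A successful run of length at most $L_j$ meets at most two of the intervals. Hence the sum of $z_k$ over peaks is at most $2W_j/q$.

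We claim that $z_{k+2}\ge2z_k$ whenever $k$ and $k+1$ are rising. If not, the job $i=\pi_{k+2}$ has the same grade as $\pi_k$ and is ahead of it. So $i$ is released before $I_{k+1}$ begins. It runs at some time in $I_{k+2}$, so its window contains $I_{k+1}$. It is ahead of $\pi_{k+1}$, so $I_{k+1}\subseteq O_i$. By Lemma~\ref{lem:open}, it is completed by the end of $I_{k+1}$, and therefore cannot run in $I_{k+2}$. This proves the claim.

Every maximal sequence of consecutive rising indices is followed by a peak $k$. Along the sequence, $z$ is nondecreasing and at least doubles every two steps. The sequence and its peak thus contribute at most $4z_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:P}]
Lemmas~\ref{lem:mono} and~\ref{lem:open} give DSIC.

Consider a job $i$ completed by the optimum but not by $\Gamma_P$. Let $j$ be the first pool it may use, so that $l_i\ge L_{j-1}$. By Lemma~\ref{lem:open}, at some time during its optimal run pool $j$ is not open for it. Assign $i$ to the interval $I_k$ of pool $j$ containing that time. Then $v_i<2n_iz_k$.

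The optimal run of each job assigned to $I_k$ contains one of the points $kL_j+aL_{j-1}$, for $a=0,\dots,\lceil\lambda\rceil$. These jobs therefore have total demand at most $(\lambda+2)C$. Summing over intervals and pools with Lemma~\ref{lem:z} gives $\OPT-W\le16(\lambda+2)(C/q)W$.
\end{proof}

By \eqref{eq:q}, the choice $m=h-1$ gives ratio $O(h^2\kappa^{1/(h-1)})$. If $h\ge\ln\kappa$, the choice $m=\min\{\lfloor h/2\rfloor,\lceil\ln\kappa\rceil\}$ gives $O(\log\kappa)$. For $N=1$, the choice $m=\min\{C,\lceil\ln\kappa\rceil\}$ gives $O(m\kappa^{1/m})$.

\section{A Batch Based Mechanism}\label{sec:batch}

We now assume public windows and save a further factor of order $1+\ln\kappa^{1/m}$. The saving comes from favoring work that ends early. To keep this monotone, we assign jobs to pools by their windows. Jobs that are short relative to their windows are served in batches.

\subsection{The Allocation Rule}

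\paragraph{Slots.}
Let $T$ be the least power of two with $T\ge2\kappa$. The \emph{scales} are the powers of two from $1/4$ to $T$. A \emph{slot} of scale $\sigma$ is an interval $[k\sigma,(k+1)\sigma)$ with integer \emph{index} $k\ge0$. Put
\[
b=\big\lceil(\log_2T+3)/m\big\rceil,
\]
and divide the scales among the pools, giving each pool at most $b$ consecutive scales.

A job is \emph{flexible} if its window contains a slot of scale $T$. Otherwise it is \emph{urgent}; its window then meets at most two slots of scale $T$ and is shorter than $2T$. The scale $\sigma_i$ of an urgent job is the power of two with
\[
(d_i-r_i)/8<\sigma_i\le(d_i-r_i)/4.
\]
Its \emph{home} $S_i$ is the last slot of scale $\sigma_i$ inside its window. For a slot $S=[f-\sigma,f)$, write $S^*=[f-8\sigma,f+\sigma)$. The home ends in $(d_i-\sigma_i,d_i]$, so
\begin{equation}\label{eq:home}
[r_i,d_i)\subseteq S_i^*,\qquad S_i\text{ begins after }r_i+2\sigma_i.
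\end{equation}

\paragraph{Lists.}
Each slot $S$ of scale $\sigma$ has a \emph{list}, formed when $S$ begins.
\begin{itemize}
\item If $\sigma<T$, it contains the urgent jobs with home $S$ and length at most $\sigma/2$.
\item If $\sigma=T$ and $S$ has index $k$, it contains the flexible jobs whose windows contain $S$. We exclude those selected in a surviving batch of scale $T$ and index $k-2,k-4,\dots$. Selection and survival are defined below.
\end{itemize}
Every listed job has length at most $\sigma/2$. Call $n_il_i$ the \emph{area} of job $i$. Sort the list by decreasing $v_i/(n_il_i)$, breaking ties by a fixed index. A job is \emph{selected} if its predecessors have total area less than $q\sigma/2$.

Let $B(S)$ be the optimum of the fractional knapsack problem on the list, with areas as sizes and capacity $q\sigma/2$. The selected jobs have total value at least $B(S)$.

\paragraph{Requests.}
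A \emph{request} $a$ has an interval $[s_a,f_a)$, a weight $w_a$ and a bid $B_a$. There are two kinds.
\begin{itemize}
\item Each urgent job $i$ sends a \emph{solo request} to the pool of scale $\sigma_i$. It has interval $[r_i,d_i)$, weight $n_i$ and bid $v_i$. Its plan is to run $i$ during $[r_i,r_i+l_i)$.
\item Each slot $S$ with a nonempty list sends a \emph{batch} to the pool of its scale. It has interval $S$, weight $q$ and bid $B(S)$. Its plan is to start the selected jobs in order, each as soon as its running predecessors use fewer than $q$ instances.
\end{itemize}
A plan may include a job that has already been completed. The corresponding instances are then reserved but left idle.

In a pool whose largest scale is $\sigma_{\max}$, put $\gamma=b/(20\sigma_{\max})$. Order the requests of the pool by decreasing \emph{key}
\[
(B_a/w_a)\,e^{-\gamma f_a}.
\]
Ties are broken by a fixed order on job indices and slots.

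\paragraph{Algorithm 2: the allocation rule of $\Gamma_B$.}
Each pool keeps a set of \emph{live} requests and follows their plans. Whenever a request starts or ends, the pool performs these steps.
\begin{enumerate}
\item Remove the live requests that end now. They are said to \emph{survive}.
\item Add the requests that start now.
\item Permanently \emph{drop} every request for which the live requests ahead of it have total weight at least $q$.
\end{enumerate}

Until a selected job starts, its predecessors keep at least $q$ instances busy. So it starts in the first half of the slot and finishes within the slot. Hence a surviving request completes all the jobs in its plan.

Any one plan uses at most $N+q-1$ instances. The live requests ahead of the last one have total weight at most $q-1$, so they are all solo requests. A pool therefore uses at most $N+2q-2\le C/m$ instances.

\begin{theorem}\label{thm:B}
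The mechanism $\Gamma_B$ is DSIC for public windows. Its competitive ratio is at most
\[
1+4320\cdot\frac Cq\cdot\frac{2^b}{b}=O\Big(\frac Cq\cdot\frac{m\,\kappa^{1/m}}{\ln\kappa}\Big).
\]
\end{theorem}

The two assertions are proved in the next two subsections.

\subsection{Incentive Compatibility}

We first show that a dropped request leaves no trace in the live set.

\begin{lemma}\label{lem:trace}
Consider two executions of a pool with the same live requests just before time $s$. Suppose they receive the same requests during $[s,t]$, with one exception. At time $s$, the first receives a request $a$, and the second receives either nothing in its place or a version of $a$ with no larger key and any weight.

If the first execution drops $a$ at time $t$, then the second drops its version, if any, by time $t$. The two live sets coincide after time $t$ is processed.
\end{lemma}
\begin{proof}
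Let $H$ be the set of requests that start by time $t$ and are ahead of $a$ in the first execution. In both executions, they are ahead of all other requests received so far. The fate of a request depends only on those ahead of it, so the members of $H$ behave identically in the two executions. At time $t$, the live members of $H$ have weight at least $q$. So in both executions nothing outside $H$ remains live.
\end{proof}

\begin{lemma}\label{lem:Bmono}
The allocation rule of $\Gamma_B$ is monotone for public windows.
\end{lemma}
\begin{proof}
Let $E^+$ and $E^-$ be the executions for two reports of job $i$, where the report in $E^+$ dominates. Assume that $E^+$ does not complete $i$. We show that $E^-$ does not either. Pools do not interact and the window determines the pool of $i$, so we consider only that pool.

\emph{One slot.} Let $S$ be a slot such that the live sets agree just before $S$ and the two lists of $S$ agree apart from $i$. Suppose that all other requests starting in $S$ agree, and that $i$ is listed in $E^+$ if it is listed in $E^-$.

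If $i$ is not selected in $E^+$, then it is unlisted or its predecessors fill the knapsack. In either case, the selected jobs and the bid are the same in both executions.

If $i$ is selected in $E^+$, the batch is dropped there at a time $t$ before $i$ finishes. The bid in $E^-$ is no larger, since lowering an item's value, enlarging it or removing it cannot raise the fractional knapsack optimum. By Lemma~\ref{lem:trace}, any batch of $S$ in $E^-$ is dropped by time $t$, and the live sets agree from $t$ to the end of $S$. If $i$ is selected in $E^-$, its predecessors there extend its predecessors in $E^+$. So its planned start and finish are no earlier.

In both cases, the batch of $S$ does not complete $i$ in $E^-$, and the live sets agree just before $S$ ends. Moreover, either no batch of $S$ survives in either execution, or the two batches are identical and both survive.

\emph{Flexible jobs.} Apply this argument to the slots of scale $T$ in time order. Its hypotheses hold by induction: the lists depend on the past only through surviving batches, and all other requests are determined by the reports of urgent jobs. So $E^-$ never completes $i$.

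\emph{Urgent jobs.} The executions agree before $r_i$. Let $r_i$ lie in the slot of scale $T$ with index $k$. The window of $i$ meets no slots of that scale other than $k$ and $k+1$. Their lists depend only on batches of index at most $k-1$, which end by $r_i$. Hence, before $d_i$, the executions receive the same requests, except for the solo request of $i$ and the batch of $S_i$.

Let $l^+\le l^-$ be the reported lengths. In $E^+$, the solo request is dropped at some time $t<r_i+l^+$.

If $l^+>\sigma_i/2$, then $i$ is on neither list of $S_i$, so only the solo requests differ. Lemma~\ref{lem:trace} shows that the solo request in $E^-$ is dropped by time $t<r_i+l^-$, and we are done.

If $l^+\le\sigma_i/2$, then $t$ precedes $S_i$ by \eqref{eq:home}. Lemma~\ref{lem:trace} again shows that the solo request does not complete $i$ in $E^-$. It also shows that the live sets agree from $t$ until $S_i$ begins. The one-slot argument for $S_i$ finishes the proof.
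\end{proof}

\subsection{The Competitive Ratio}

\begin{lemma}\label{lem:key}
Let $a$ be a batch or a dropped solo request. Then
\[
\frac{B_a}{w_a}\le\frac1q\sum_{c:\,f_c>s_a}B_c\,e^{\gamma(f_a-f_c)},
\]
where $c$ ranges over the surviving requests of the same pool.
\end{lemma}
\begin{proof}
For a surviving batch, the term $c=a$ suffices. Otherwise $a$ is dropped. Let $t\ge s_a$ be the last time at which $a$ or a request ahead of it is dropped. After time $t$ is processed, the live requests are all ahead of $a$ and have total weight at least $q$. By the choice of $t$, they all survive, and they end after $t$. Each such request $c$ satisfies $B_ce^{-\gamma f_c}\ge w_c(B_a/w_a)e^{-\gamma f_a}$. Summing over them proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Lemmas~\ref{lem:mono} and~\ref{lem:Bmono} give DSIC. For a slot $S=[f-\sigma,f)$, define
\[
F(S)=\frac1q\sum_{c:\,f_c>f-8\sigma}B_c\,e^{\gamma(f+\sigma-f_c)},
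\]
where $c$ ranges over the surviving requests of its pool. By Lemma~\ref{lem:key} and \eqref{eq:home}, we have $B(S)\le qF(S)$, and $v_i\le n_iF(S)$ for every uncompleted urgent job with home $S$.

Assign each job completed by the optimum but not by $\Gamma_B$ to a slot. An urgent job goes to its home. A flexible job goes to a slot of scale $T$ inside its window that is nearest to its optimal run. That run lies within this slot and its two neighbors. Thus the optimum runs all jobs assigned to $S$ inside $S^*$, and their total area is at most $9\sigma C$.

The assigned jobs longer than $\sigma/2$ are urgent. Their total demand is at most $18C$, so their value is at most $18C\,F(S)$.

The other assigned jobs are on the list of $S$. For a flexible job, this is because it is never selected in a surviving batch. Taking the fraction $q/(18C)$ of each of them is feasible for the fractional knapsack. So their value is at most $(18C/q)B(S)\le18C\,F(S)$. Therefore
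\begin{equation}\label{eq:loss}
\OPT-W\le36C\sum_SF(S).
\end{equation}

Fix a surviving request $c$ and a scale $\sigma=2^{-k}\sigma_{\max}$ of its pool, where $0\le k<b$. Put $x=\gamma\sigma=2^{-k}b/20$. The total coefficient of $B_c/q$ over the slots of this scale is at most
\[
\frac{e^{9x}}{1-e^{-x}}\le\frac{e^{10x}}{x}\le\frac{20\cdot2^k}{b}\big(1+2^{-k}e^{b/2}\big).
\]
The last step uses convexity of the exponential. Since $be^{b/2}\le2\cdot2^b$, the sum over $k$ is at most $60\cdot2^b/b$.

Every job is in the plans of at most two surviving requests. For an urgent job, these are its solo request and its home batch. For a flexible job, there is at most one batch for each parity of the index. So the surviving bids total at most $2W$, and
\[
\sum_SF(S)\le\frac{120\cdot2^b}{qb}\,W.
\]
With \eqref{eq:loss}, this gives the explicit bound. Finally, $T<4\kappa$ implies $2^b\le2(4T)^{1/m}\le32\kappa^{1/m}$, and $b\ge(\ln\kappa)/m$.
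\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds are Theorem~\ref{thm:lb} with $m=h-1$ and $m=C$. For the upper bounds, write $K=\ln\kappa$. Part (b) follows from Theorem~\ref{thm:B} and \eqref{eq:q} with $m=\min\{C,\lceil K\rceil\}$.

For part (a), every $m<h$ gives ratio
\[
O\Big(\frac h{h-m}\cdot\frac{m^2e^{K/m}}{K}\Big).
\]
If $h>K/2$, take $m=\min\{\lfloor h/2\rfloor,\lceil K\rceil\}$. Then $K/6\le m\le2K$, and the ratio is $O(K)$. This suffices, because $e^x\ge x^2/2$ gives $\Phi(h-1,\kappa)\ge K/2$.

If $h\le K/2$, take $s=\lceil h^2/K\rceil$ and $m=h-s$. Then $m\ge\lfloor h/2\rfloor\ge h/3$, and
\[
\frac Km-\frac K{h-1}=\frac{K(s-1)}{m(h-1)}\le\frac{h^2}{m(h-1)}\le6.
\]
So $m^2e^{K/m}/K\le e^6\,\Phi(h-1,\kappa)$. Also $h/(h-m)=h/s\le\min\{h,K/h\}$, as required.
\end{proof}

\subsection{Discussions}

First, $\Gamma_B$ also applies when a single job may demand the whole cloud. With $m=1$ we have $C/q\le N+2$, so the ratio is $O(N\kappa/\log\kappa)$ for all $N\le C$. The dynamic programming mechanism of~\cite{liu} has ratio $\Theta(N\kappa)$. All our improvements are asymptotic. We have not optimized constants, and for small $\kappa$ the explicit bounds of~\cite{liu} are smaller.

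Second, restarts make monotonicity delicate, which is why we proved it in full. For $C=1$, at each release or completion, $\Gamma_G$ runs the feasible job maximizing $v_i\chi^{\delta_i}$. Here $\delta_i$ is the fraction of the job done in its current run. Consider the three jobs
\[
(0,8,1,4,v),\qquad(1,5,1,1,1),\qquad(3,4,1,1,\chi).
\]
If $v<\chi^{-1/4}$, the second job runs in $[1,2)$, the third in $[3,4)$, and the first is completed in $[4,8)$. If $\chi^{-1/4}<v<1$, the first job blocks the second until the third preempts it. The second then runs in $[4,5)$, and the first misses its deadline. So $\Gamma_G$, as stated, is not monotone in the value. Our proofs use no result of~\cite{liu}.

\section{Conclusion and future work}

Under the hypothesis $C\ge hN$ with fixed $h\ge2$, the best deterministic guarantee is $\Theta(\kappa^{1/(h-1)}/\log\kappa)$, and a mechanism that is DSIC for public windows attains it. For $h\ge\ln\kappa$ it is $\Theta(\log\kappa)$, even with private windows. For unit demands and public windows, our bounds match at every capacity.

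Three questions remain open here. The first is whether the factor $\min\{h,1+(\ln\kappa)/h\}$ in Theorem~\ref{thm:main}(a) can be removed. The second is whether private windows really cost a logarithmic factor for fixed $h$. The third is what can be achieved without knowing $N$ and $\kappa$ in advance.

\end{document}
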